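\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\begin{flushright}
\begin{minipage}{0.45\textwidth}
\small binding neuron, delayed feedback, line capacity, interspike interval distribution, hypertranscendence
\end{minipage}
\end{flushright}
\vskip 2\baselineskip

\begin{center}
{\Large\bf BINDING NEURON WITH A SHORT\\[6pt] FEEDBACK LINE OF UNLIMITED CAPACITY:\\[6pt] EXACT SOLUTION WITHOUT CLOSED FORM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 2\baselineskip

\begin{quote}\small
A binding neuron with threshold $N\ge2$ and memory $\tau$ is driven by a Poisson stream of intensity $\lambda$, and its spikes return to its input after a delay $\Delta<\tau$. Elementary formulas for the interspike interval (ISI) distribution are known when $N=2$ and the feedback line holds one impulse at most. Here the line accepts every spike. The ISI distribution is found exactly below $\tau$ for every $N$. For $N=2$ the whole distribution and the output intensity are found. It is then proved that the solution has no closed form. The mass of the $\delta$-peak and, for $N=2$ and finite $\tau$, the output intensity satisfy no algebraic differential equation in $\lambda$. For all but countably many values of $\lambda\Delta$, the ISI density on $]0;\Delta[$ satisfies no such equation in the ISI duration. For a line of finite capacity $K$, the size of any such equation must tend to infinity with $K$.
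\end{quote}

\section{Introduction}

A neuron in a reverberating net receives, after some delay, the consequences of its own firing. The effect of this on spiking statistics is known exactly in few models. One of them is the binding neuron (BN) with a single feedback line. Vidybida \cite{Vid} solved it for threshold 2, Poisson input of intensity $\lambda$, and a delay $\Delta$ shorter than the neuron's memory $\tau$. The interspike interval (ISI) density is piecewise elementary, the output intensity is elementary, and there is a $\delta$-peak at $\Delta$ with mass
\begin{equation}\label{old}
\frac{4xe^{x}}{(2x+3)e^{2x}+1},\qquad x=\lambda\Delta .
\end{equation}
The coefficient of variation was added in \cite{VK}. Shchur and Vidybida \cite{SV} extended the solution to a class of threshold 2 neurons which includes the leaky integrate-and-fire (LIF) model. Inhibitory feedback is treated in \cite{VS}, and the output is shown to be non-Markov in \cite{NM}.

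In all these works the line conveys at most one impulse, and a spike emitted while the line is busy is not fed back. When $\lambda\Delta$ is large, this is the fate of most spikes. Is the restriction only a convenience, so that a longer calculation would give similar formulas without it?

We show that the model remains exactly solvable without the restriction, but that closed formulas are lost. We keep the assumption $\Delta<\tau$ and allow any threshold $N\ge2$. For a line of unlimited capacity, Theorem \ref{T1} gives the ISI distribution below $\tau$, and for $N=2$ the whole distribution and the output intensity. For example, (\ref{old}) is replaced by
$$
\Pr\Big\{1-\frac1N<\sum_{k\ge1}N^{-k}\,\Pi^{(k)}\le1\Big\},
$$
where the $\Pi^{(k)}$ are independent Poisson variables with mean $x$. Theorem \ref{T2} says that this function of $x$ satisfies no algebraic differential equation. The same holds for the output intensity when $N=2$ and $\tau<\infty$, and for the shape of the ISI density on $]0;\Delta[$ when $x$ is outside a countable set. This excludes every finite expression built from elementary functions, indefinite integrals, and Bessel, hypergeometric, elliptic or Lambert functions. Theorem \ref{T3} is the resulting lower bound for lines of finite capacity: the same quantities satisfy no differential equations whose order and degree are bounded independently of the capacity.

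Several ideas come from other fields. Sums of powers of $N$ with total 1 are counted by Krenn and Wagner \cite{KW}, and small deviations of geometrically weighted random series are studied by Aurzada \cite{Aur}. A saddle point with log-periodic terms appears in de Bruijn's work on Mahler's partitions \cite{dB}. Asymptotics are used to exclude linear differential equations in \cite{FGS}. Our argument for nonlinear equations ends with the minimal degree method of H\"older \cite{Hol}, applied to a two-sided relative of the lacunary series treated by Mahler \cite{Mah}.

\section{Methods}

\subsection{BN and feedback line}

The BN keeps every input impulse for a time $\tau$. At the moment it holds $N$ impulses, it emits a spike and becomes empty. The value $\tau=\infty$ is allowed. A spike enters the feedback line if the line holds fewer than $K$ impulses, and it reaches the BN as an ordinary input impulse $\Delta$ later. An impulse which is just arriving is not counted as being in the line. The model of \cite{Vid} has capacity $K=1$, and our main case is $K=\infty$. Throughout, $N\ge2$ and $0<\Delta<\tau$.

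Let $T$ be the stationary ISI, defined in Sec.~\ref{bursts}, and let $P^\Delta(t)$ be its density away from $t=\Delta$. Put $x=\lambda\Delta$, $u=\lambda t$, and
$$
\mu_K(x)=\Pr\{T=\Delta\},\qquad F_K(x)=\Pr\{T\ge\Delta\},\qquad \lambda_{o,K}=1/\E T .
$$
The density of $\lambda T$ at $u\in\,]0;x[$ is denoted $p_K(u,x)$. The index $K=\infty$ is omitted.

For $N=2$ we use the ISI density $P^0$ of the BN without feedback, found in \cite{V07}. Its mean is $\lambda^{-1}(2+1/(e^{\lambda\tau}-1))$. Let $P^1$ be the density of the firing time of that BN when it starts with one fresh impulse. Since $P^0$ is the convolution of $P^1$ with $\lambda e^{-\lambda t}$, one has (see \cite{V15})
\begin{equation}\label{P1}
P^1=P^0+\frac1\lambda\frac{dP^0}{dt},\qquad
\int_0^\infty tP^1(t)\,dt=\frac1\lambda\Big(1+\frac1{e^{\lambda\tau}-1}\Big).
\end{equation}

\subsection{Closed forms and their complexity}

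Let $f(z)$ be analytic on an interval. Its \emph{complexity} $c(f)$ is the least $n$ such that
$$
Q(z,f,f',\dots,f^{(n)})\equiv0
$$
for some nonzero complex polynomial $Q$ of total degree at most $n$. If there is no such $n$, then $c(f)=\infty$ and $f$ is called \emph{hypertranscendental}. Passing to a subinterval does not change $c(f)$. We need two standard facts.

(C1) One has $c(f)<\infty$ exactly when $f$ and its derivatives generate a field of finite transcendence degree over $\mathbb C$. In that case $f$ also satisfies an equation which does not contain $z$. The functions of finite complexity are closed under arithmetic operations, differentiation, indefinite integration, composition and inversion, and under solving algebraic differential equations having such functions as coefficients \cite{Ost,Rub}. By ``no closed form'' we always mean $c(f)=\infty$.

(C2) Let $\mathcal W_n[f]$ be the Wronskian of all monomials of degree at most $n$ in $z,f,\dots,f^{(n)}$. It is a fixed polynomial in $z$ and the derivatives of $f$. Analytic functions are linearly dependent exactly when their Wronskian vanishes identically. Hence $c(f)\le n$ if and only if $\mathcal W_n[f]\equiv0$.

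\subsection{An auxiliary random series}

Let $\Pi_u,\Pi_u^{(1)},\Pi_u^{(2)},\dots$ be independent Poisson variables with mean $u>0$. Put
\begin{equation}\label{S}
S_u=\sum_{k\ge1}N^{-k}\Pi_u^{(k)},\qquad
\psi(\theta)=\sum_{k\ge1}\big(1-e^{-\theta N^{-k}}\big).
\end{equation}
Then $\E e^{-\theta S_u}=e^{-u\psi(\theta)}$ for $\mathrm{Re}\,\theta\ge0$, and $S_u>0$ almost surely. Primes will denote independent copies, and variables $\Pi$ and $S$ in the same formula are independent. In distribution,
\begin{equation}\label{self}
(\Pi_u+S_u)/N=S_u,\qquad S_u+S'_v=S_{u+v}.
\end{equation}

Let $\|\cdot\|$ be the distance to the nearest integer. For every $v>0$ there are $C$ and $\alpha\in\,]0;1]$ such that
\begin{equation}\label{anti}
\Pr\{\|S_u-z\|\le\varepsilon\}\le C\varepsilon^\alpha
\qquad(u\ge v,\ z\in\mathbb R,\ \varepsilon>0).
\end{equation}
By (\ref{self}) it is enough to prove this for $u=v$. Let $\rho<1$ be the largest probability of a residue of $\Pi_v$ modulo $N$. The integer $I_n=\sum_{k\le n}N^{n-k}\Pi_v^{(k)}=NI_{n-1}+\Pi_v^{(n)}$ takes any residue modulo $N^n$ with probability at most $\rho^n$, by induction. Given the terms with $k>n$, the event $\|S_v-z\|\le N^{-n}$ allows at most three residues. Its probability is thus at most $3\rho^n$, which gives (\ref{anti}). In particular, $S_u$ has no atoms.

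\subsection{Derivation outline}

For $K=\infty$ the line may hold any number of impulses, so the integral equation for a single time to live used in \cite{Vid} is not available. We proceed by counting impulses.

Sec.~\ref{bursts} reduces the problem to $\tau=\infty$ and proves analyticity and convergence as $K\to\infty$. In Secs.~\ref{count} and \ref{isi} the number of output spikes is written as the integer part of a linear function of the input, and this gives the ISI distribution. Sec.~\ref{strong} finds the limit of the density as $x\to\infty$. Sec.~\ref{saddle} shows that the asymptotics of all these functions are governed by one series $h$. In Sec.~\ref{noclosed} we show that a differential equation for any of them would pass to $h$, and that $h$ satisfies none.

\section{Main calculation}

\subsection{Bursts and the stationary regime}\label{bursts}

Here $K$ is arbitrary. Call an ISI \emph{long} if it exceeds $\Delta$. The spike which ends a long ISI finds the line empty. It leaves the \emph{standard state}: the BN is empty, and the line holds one impulse with time to live $\Delta$. Such spikes cut the output into independent, identically distributed \emph{bursts}. A burst consists of ISIs $T_1,\dots,T_\nu$, of which only the last is long.

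We show below that $\E\nu<\infty$. Also $\E T_\nu<\infty$, because $N$ external impulses within a time $\Delta$ force a spike. The stationary ISI distribution is
\begin{equation}\label{palm}
\Pr\{T\in\cdot\,\}=\E\,\#\{i\le\nu:\ T_i\in\cdot\,\}\,/\,\E\nu .
\end{equation}
By the renewal reward theorem it gives the limiting frequencies of ISIs. Other characteristics of an ISI are given stationary distributions in the same way.

Nothing is forgotten earlier than $\tau$ after the last spike. Since $\Delta<\tau$, the number $\nu$ and the values $\min(T_i,\tau)$ are the same as for $\tau=\infty$. Thus \emph{the ISI distribution below $\tau$, and with it $p_K,\mu_K,F_K$, may be calculated with $\tau=\infty$}. We do so.

Let a burst start at time 0. Denote by $n_j$ and $X_j$ the numbers of external impulses and of spikes in the $j$-th \emph{window} $](j-1)\Delta;j\Delta]$, with $X_0=1$. Each spike uses up $N$ impulses, so $NX_j\le N-1+X_{j-1}+n_j$. Hence $X_j\le Y_j$, where
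$$
Y_0=1,\qquad Y_j=\lceil (Y_{j-1}+n_j)/N\rceil .
$$
Let $L$ be the first $j\ge2$ with $Y_{j-2}=1$ and $n_{j-1}=n_j=0$, and let $R=n_1+\dots+n_L$. Neither depends on $K$. Window $L-1$ contains at most one input impulse. If there is no spike in it, window $L$ has no input. If there is one, window $L$ has a single input impulse, which finds the BN empty. So window $L$ has no spike, and the long ISI has started by then.

The number $n$ of spikes in $]0;L\Delta]$ satisfies $Nn\le R+n+1$, so $n\le R+1$. Therefore
\begin{equation}\label{nu}
\nu\le R+2,\quad\text{and no spike is rejected up to }L\Delta\text{ if }K\ge R+2 .
\end{equation}

We have $\E(Y_j\mid Y_{j-1})\le Y_{j-1}/2+x+1$. Thus $(4/3)^jY_j$ is a supermartingale while $Y_j>4(x+1)$, and the return times to the finite set $\{Y\le4(x+1)\}$ have exponential tails. From this set, a fixed number of windows without external impulses brings about the event defining $L$. Hence $L$ has an exponential tail. So has $R$, since $\Pr\{R>r\}\le\Pr\{L>r/(2x)\}+\Pr\{\Pi_{r/2}>r\}$. Consequently
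\begin{equation}\label{mom}
\E e^{\gamma(L+R)}<\infty\quad\text{for some }\gamma=\gamma(x)>0 .
\end{equation}

The \emph{phase} of a moment $t$ is the fractional part of $t/\Delta$. Let the \emph{type} $\omega$ consist of $L$ and of the window numbers of the $R$ external impulses, listed by increasing phase. The set of possible types does not depend on $x$, and a type has probability $e^{-Lx}x^R/R!$. Given the type, the phases are uniform order statistics. Together with phase 0 they cut the circle into $R+1$ arcs.

Up to time $L\Delta$ every event has one of these $R+1$ phases, and the type fixes the order of events. For each $K$ it therefore determines $\nu$ and which of the $T_i$ equal $\Delta$. For each $T_i<\Delta$ it determines the consecutive arcs which this ISI covers. If there are $j_i$ of them, then $T_i/\Delta$ has the beta distribution with parameters $j_i$ and $R+1-j_i$. By (\ref{palm}),
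\begin{equation}\label{beta}
p_K(u,x)=\frac1{x\,\E\nu}\sum_\omega\frac{e^{-Lx}x^R}{R!}
\sum_{i:\,T_i<\Delta}R\binom{R-1}{j_i-1}\Big(\frac ux\Big)^{j_i-1}\Big(1-\frac ux\Big)^{R-j_i}.
\end{equation}
The quantities $\E\nu$, $\mu_K\E\nu$, $F_K\E\nu$ and $\E(T/\Delta;\,T\le\Delta)\,\E\nu$ are similar series over $\omega$, with the inner sum replaced by a constant not exceeding $R+2$.

Fix $0<u_0<x_0$. In a small complex neighbourhood of $(u_0,x_0)$, independent of $K$, the term of each series is bounded by $(R+2)^2e^{\gamma(L+R)/2}$ times the probability of $\omega$ at $x_0$. This bound is summable by (\ref{mom}). By (\ref{nu}) each term is independent of $K$ once $K\ge R+2$. We obtain:

\medskip\noindent
(A) \emph{The functions $p_K$ on $\{0<u<x\}$, and $\mu_K$, $F_K$, $\E(T/\Delta;\,T\le\Delta)$ on $\{x>0\}$, are analytic. As $K\to\infty$ they converge, with all derivatives, to the corresponding functions for $K=\infty$.}

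\subsection{Counting the spikes}\label{count}

Let $K=\tau=\infty$, and start at time 0 with the BN and the line empty. The first spike leaves the standard state. Let $A(t)$ and $B(t)$ be the numbers of external impulses and of spikes up to time $t$, both zero for $t\le0$. Every $N$-th input impulse gives a spike, so
$$
B(t)=\big\lfloor\big(A(t)+B(t-\Delta)\big)/N\big\rfloor .
$$
For integer $a$ one has $\lfloor(a+\lfloor z\rfloor)/N\rfloor=\lfloor(a+z)/N\rfloor$. Induction over windows gives
\begin{equation}\label{floor}
B(t)=\lfloor Z(t)\rfloor,\qquad Z(t)=\sum_{k\ge1}N^{-k}A\big(t-(k-1)\Delta\big).
\end{equation}
Put $U(t)=Z(t)-Z(t-\Delta)$. From $NZ(t)=A(t)+Z(t-\Delta)$ we get
\begin{equation}\label{Z}
Z(t)=\frac{A(t)-U(t)}{N-1}.
\end{equation}
As $0\le\E U(t)\le x/(N-1)$, the output intensity for $\tau=\infty$ is $\lambda/(N-1)$.

Fix $t\in\,]0;\Delta[$ and a moment $s$. Let $a_k$ and $b_k$ count the external impulses in $]s-k\Delta;s-k\Delta+t]$ and in $]s-k\Delta+t;s-(k-1)\Delta]$. Then
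$$
U(s)=\sum_{k\ge1}N^{-k}(a_k+b_k),\qquad
Z(s+t)-Z(s)=\frac1N\Big(a_0+\sum_{k\ge1}N^{-k}a_k\Big).
$$
As $s\to\infty$, in distribution,
\begin{equation}\label{lim}
\Big(A(s)\bmod(N-1),\ a_0,\ \sum_{k\ge1}N^{-k}a_k,\ \sum_{k\ge1}N^{-k}b_k\Big)
\to(J,\Pi_u,S_u,S'_{x-u}),
\end{equation}
where the four limits are independent and $J$ is uniform on $\{0,\dots,N-2\}$. Indeed, the terms with $k>n$ have mean $O(N^{-n})$ uniformly in $s$. The number $A(s-n\Delta)$ is independent of the other terms and becomes uniform modulo $N-1$.

By (\ref{floor})--(\ref{lim}) and the absence of atoms, the probability that $]s;s+t]$ has no spike tends to
\begin{equation}\label{V}
\begin{gathered}
V(u,x)=\Pr\{\lfloor\zeta\rfloor=\lfloor\zeta+D\rfloor\},\\
\zeta=\frac{J-S_u-S'_{x-u}}{N-1},\qquad D=\frac{\Pi_u+S_u}{N},
\end{gathered}
\end{equation}
with the same $S_u$ in $\zeta$ and $D$.

Next we find the stationary distribution of the number $H\ge1$ of impulses in the line at the beginning of an ISI. The BN and the line together hold $M(s)=A(s)-(N-1)B(s)$ impulses. By (\ref{floor}) and (\ref{Z}), $M(s)$ is the integer in $[U(s);U(s)+N-1[$ which is congruent to $A(s)$ modulo $N-1$. Thus, for $l\ge1$,
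$$
\Pr\{M(s)=l\}\to\frac{1}{N-1}\Pr\{l-N+1<S_x\le l\}.
$$
An external impulse raises $M$ by 1, and a spike lowers it by $N-1$, to the value $H$. When an external impulse triggers the BN we count both steps. Upward crossings from $l$ to $l+1$ have intensity $\lambda\lim\Pr\{M(s)=l\}$. Downward crossings of the same level are the spikes with $l-N+1<H\le l$. The two kinds alternate, and spikes have intensity $\lambda/(N-1)$. Therefore
$$
\Pr\{l-N+1<H\le l\}=\Pr\{l-N+1<S_x\le l\},\qquad l=1,2,\dots
$$
Since $H\ge1$ and $S_x>0$, induction on $l$ gives
\begin{equation}\label{H}
H=\lceil S_x\rceil\quad\text{in distribution}.
\end{equation}

\subsection{ISIs distribution and output intensity}\label{isi}

Consider $t<\Delta$, still with $K=\tau=\infty$. Within an ISI of length $T$, the moments $s$ for which $]s;s+t]$ has no spike fill a length $(T-t)_+$. Averaging over time gives $(N-1)V(u,x)=\E(\lambda T-u)_+$. Differentiating twice gives $p=(N-1)\,\partial_u^2V$.

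Consider $t\ge\Delta$. Of the $H$ impulses in the line, $H-1$ arrive before $\Delta$ and one arrives at $\Delta$. The external stream after a spike is independent of $H$. So $T\ge\Delta$ means $H+\Pi_x\le N$, and $T=\Delta$ means $H+\Pi_x=N$. Likewise $T>t$ means $H+\Pi_{\lambda t}\le N-1$. These probabilities are found from (\ref{H}) and (\ref{self}).

Now let $N=2$, $\tau<\infty$ and $2\le K\le\infty$. The spike which starts a long ISI was accepted by the line, for otherwise two impulses would arrive within $\Delta$. It returns at $\Delta$ and does not trigger the BN. At that moment the BN holds one fresh impulse and the line is empty, so the rest of the ISI has density $P^1$. By (\ref{P1}),
\begin{equation}\label{WK}
\frac{\lambda}{\lambda_{o,K}}=x\,\E(T/\Delta;\,T\le\Delta)+(F_K-\mu_K)\Big(x+1+\frac1{e^{\lambda\tau}-1}\Big).
\end{equation}
Without the fraction $1/(e^{\lambda\tau}-1)$, the right side is the value of $\lambda\E T$ for $\tau=\infty$. For $K=\infty$ that value is 1, and $F-\mu=\Pr\{H+\Pi_x\le1\}=e^{-x}F$. Together with the reduction of Sec.~\ref{bursts}, this proves the following.

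\begin{theorem}\label{T1}
Let $N\ge2$, $K=\infty$ and $\Delta<\tau\le\infty$. With $S_x$ and $V$ defined by (\ref{S}) and (\ref{V}),
\begin{gather}
P^\Delta(t)=\lambda(N-1)\,\partial_u^2V(\lambda t,x),\qquad 0<t<\Delta,\label{R1}\\
F(x)=\Pr\{S_x\le1\},\qquad \mu(x)=\Pr\{1-1/N<S_x\le1\},\label{R2}\\
\Pr\{T>t\}=\Pr\{S_x+\Pi_{\lambda t}\le N-1\},\qquad \Delta\le t<\tau .\label{R3}
\end{gather}
If $N=2$ and $\tau<\infty$, then $P^\Delta(t)=e^{-x}F(x)P^1(t-\Delta)$ for all $t>\Delta$, and
\begin{equation}\label{R4}
\lambda_o=\lambda\Big(1+\frac{e^{-\lambda\Delta}F(\lambda\Delta)}{e^{\lambda\tau}-1}\Big)^{-1}.
\end{equation}
\end{theorem}

\subsection{Limit of strong stimulation}\label{strong}

Let $x\to\infty$ with $u$ fixed. For an integer $n\ne0$ we have $\mathrm{Re}\,\psi(2\pi in)>0$, so $\E e^{-2\pi inS'_{x-u}}\to0$. Thus $S'_{x-u}$ becomes uniform modulo 1, and $J-S'_{x-u}$ becomes uniform modulo $N-1$. The fractional part of $\zeta$ therefore becomes uniform and independent of $D$. By (\ref{self}),
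\begin{equation}\label{Vinf}
V(u,x)\to V_\infty(u)=\E(1-S_u)_+ .
\end{equation}
We need this convergence for all derivatives in $u$.

Fix $u_0>0$, take $x\ge u_0+2$, and let $u$ be near $u_0$. Split $S'_{x-u}=S''_{u_0+1-u}+S'''_{x-u_0-1}$. The last summand does not depend on $u$. Let $\chi$ be the indicator of the event in (\ref{V}). Let $\chi_n$ be the same indicator with the series $S_u$ and $S''$ cut after $n$ terms.

The sum $\varepsilon_n$ of the discarded terms has mean at most $(u_0+1)N^{-n}$. Cutting changes each of $(N-1)\zeta$ and $(N-1)(\zeta+D)$ by at most $\varepsilon_n$. So $\chi_n\ne\chi$ requires one of these two numbers to lie within $\varepsilon_n$ of an integer. Apply (\ref{anti}) with $v=1$ to $S'''$, given the other variables, and then Jensen's inequality. This gives
$$
\Pr\{\chi_n\ne\chi\}\le2C\,\E\varepsilon_n^\alpha\le C'N^{-\alpha n},
$$
with $C'$ independent of $x$. Hence $V=\E\chi_0+\sum_{n\ge1}\E(\chi_n-\chi_{n-1})$.

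The $n$-th term depends on $u$ only through $n+1$ Poisson variables of mean $u$ and $n$ of mean $u_0+1-u$. It equals $\E_{u_0}[(\chi_n-\chi_{n-1})\Lambda_n(u)]$, where $\Lambda_n$ is their likelihood ratio with respect to $u=u_0$. This expression is entire in $u$. For complex $u$ a direct calculation gives
$$
\E_{u_0}|\Lambda_n(u)|^2=\exp\Big(|u-u_0|^2\Big(\frac{n+1}{u_0}+n\Big)\Big).
$$
By the Cauchy--Schwarz inequality the series converges geometrically in a complex disc around $u_0$, with the disc and the bound independent of $x$. Vitali's theorem and (\ref{Vinf}) now give:

\medskip\noindent
(B) \emph{$V_\infty$ is analytic for $u>0$, and $p(u,x)\to(N-1)V_\infty''(u)$ with all $u$-derivatives as $x\to\infty$.}

\subsection{Asymptotics along a geometric sequence}\label{saddle}

Let $G$ be any of $F$, $\mu$, $V_\infty$. Laplace inversion gives
\begin{equation}\label{inv}
G(x)=\frac1{2\pi i}\int_{\mathrm{Re}\,\theta=w}e^{\theta-x\psi(\theta)}\,\kappa(\theta)\,\frac{d\theta}{\theta^{q}},
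\end{equation}
where $(\kappa,q)$ equals $(1,1)$, $(1-e^{-\theta/N},1)$, $(1,2)$, respectively. We take $w=N^m$ with an integer $m\ge1$. The inversion is justified for $x\ge1$, because $S_x$ has no atoms and the integral converges absolutely by (\ref{d}) and (\ref{int}) below.

Put $x=w\xi$, $\theta=ws$, $s=1+iy$. From (\ref{S}),
$$
\psi(ws)=m+\Psi(s)+r_m(s),
$$
where $\Psi(s)=\psi(s)-\sum_{k\ge0}e^{-sN^k}$ and $r_m(s)=\sum_{k\ge m}e^{-sN^k}$. The derivative of $\Psi$ is
\begin{equation}\label{h}
h(s)=\sum_{k=-\infty}^{\infty}N^ke^{-sN^k},\qquad \mathrm{Re}\,s>0 .
\end{equation}
Now (\ref{inv}) reads
\begin{equation}\label{inv2}
G(w\xi)=\frac{w^{1-q}e^{-mw\xi}}{2\pi i}\int_{\mathrm{Re}\,s=1}e^{w(s-\xi\Psi(s)-\xi r_m(s))}\,\kappa(ws)\,\frac{ds}{s^{q}} .
\end{equation}
For real $s>0$ we have $h>0$ and $h'<0$. Hence near $\xi_0=1/h(1)$ the saddle point equation $\xi h(s)=1$ has an analytic solution $s=\sigma(\xi)$ with $\sigma(\xi_0)=1$. Put $\varphi(\xi)=\sigma-\xi\Psi(\sigma)$. Then $\varphi'=-\Psi(\sigma)$.

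\emph{Decay along the contour.} Keeping only the terms with $k\ge0$, we get
\begin{equation}\label{d}
\begin{split}
\mathrm{Re}\,\psi(w(1+iy))-\psi(w)&=\sum_{k>-m}e^{-N^{-k}}\big(1-\cos(yN^{-k})\big)\\
&\ge d(y):=e^{-1}\sum_{k\ge0}\big(1-\cos(yN^{-k})\big).
\end{split}
\end{equation}
Let $0<\delta\le1/N$. If $|y|\ge\delta$, some $|y|N^{-k}$ with $k\ge0$ lies in $[\delta;1]$. Hence $d(y)\ge d_0:=e^{-1}(1-\cos\delta)>0$.

The function $d$ does not tend to infinity, but it is large on average. Let $y=2\pi N^n\upsilon$, where $\upsilon$ is uniform on $[0;1[$ with base $N$ digits $\upsilon_1,\upsilon_2,\dots$ If $\upsilon_j\ne\upsilon_{j+1}$ and $j\le n$, then $\|N^{j-1}\upsilon\|\ge N^{-2}$. In that case the term $k=n-j+1$ of $d(y)$ is at least $d_1=e^{-1}(1-\cos(2\pi/N^2))$. These $n$ events are independent, each with probability $1-1/N$. So the mean of $e^{-d}$ over $[0;2\pi N^n]$ is at most $\big(1/N+(1-1/N)e^{-d_1}\big)^n$. Summing over the ranges $2\pi N^{n-1}\le|y|\le2\pi N^n$, we obtain
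\begin{equation}\label{int}
\int_{-\infty}^\infty\frac{\ln^j(2+|y|)}{1+|y|}\,e^{-d(y)}\,dy<\infty,\qquad j=0,1,\dots
\end{equation}

\emph{The part $|y|\le\delta$.} Choose $\delta$ so small that $\mathrm{Re}\,h'(s)<0$ for $|s-1|\le2\delta$. Let $\xi$ lie in a sufficiently small complex disc around $\xi_0$, and translate the segment of integration so that its centre is $\sigma(\xi)$. On the new segment $\mathrm{Re}(s-\xi\Psi(s)-\varphi(\xi))\le-\mathrm{const}\cdot|s-\sigma|^2$. On the two short connecting pieces it is below a negative constant. The factor $e^{-w\xi r_m(s)}\kappa(ws)$ tends to 1 uniformly as $m\to\infty$.

By Laplace's method, this part of the integral in (\ref{inv2}), multiplied by $w^{1/2}e^{-w\varphi(\xi)}/(2\pi i)$, tends to
$$
\beta(\xi)=\sigma^{-q}\big(-2\pi\xi h'(\sigma)\big)^{-1/2}\ne0 .
$$
The convergence is uniform in the disc, so it holds for all $\xi$-derivatives.

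\emph{The part $|y|\ge\delta$.} Here $\xi$ is real. On the contour $|\Psi+r_m|=O(\ln(2+|y|))$ uniformly in $m$, and $|\kappa|\le2$. Also $r_m(1)>0$, and $e^{-w\xi d(y)}\le e^{-(w\xi-1)d_0}e^{-d(y)}$ when $w\xi\ge1$. Multiply this part by the same factor as before. By (\ref{d}) and (\ref{int}), the $j$-th $\xi$-derivative of the product is
$$
O\Big(w^{j+1/2}\exp\big(w\,[\,1-\xi\Psi(1)-\varphi(\xi)-\xi d_0\,]\big)\Big).
$$
At $\xi_0$ the square bracket equals $-\xi_0d_0<0$. So the bound tends to 0 uniformly near $\xi_0$.

Adding the two parts, we find that on a real interval around $\xi_0$
\begin{equation}\label{asym}
G(w\xi)=w^{1/2-q}\,e^{-mw\xi+w\varphi(\xi)}\,\beta_m(\xi),\qquad w=N^m,
\end{equation}
where $\beta_m\to\beta$ with all derivatives.

\subsection{Absence of closed form}\label{noclosed}

\emph{The function $h$ is hypertranscendental.} Let $\varepsilon=N^{-m}$. The shift $s\to s+2\pi i/\varepsilon$ does not change the terms of (\ref{h}) with $k\ge-m$. Therefore
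\begin{equation}\label{shift}
h(s+2\pi i/\varepsilon)=h(s)+\varepsilon\,g(\varepsilon s),\qquad
g(z)=\sum_{j\ge1}N^{-j}\big(e^{-2\pi iN^{-j}}-1\big)e^{-zN^{-j}} .
\end{equation}
The function $g$ is entire. For every $r\ge0$ we have $g^{(r)}(0)\ne0$, because
$$
(-1)^r\,\mathrm{Re}\,g^{(r)}(0)=\sum_{j\ge1}N^{-j(r+1)}\big(\cos(2\pi N^{-j})-1\big)<0 .
$$
Suppose $c(h)<\infty$. By (C1), $Q(h,h',\dots,h^{(n)})\equiv0$ for some nonzero polynomial $Q(z_0,\dots,z_n)$ with constant coefficients. This identity extends to the half-plane $\mathrm{Re}\,s>0$. Choose $Q$ of least total degree, and let $r$ be the least index such that $z_r$ occurs in $Q$. Write the identity at the point $s+2\pi i/\varepsilon$. By (\ref{shift}), $h^{(j)}$ is increased by $\varepsilon^{j+1}g^{(j)}(\varepsilon s)$. For fixed $s$ and $m\to\infty$, Taylor's formula gives
$$
0=\varepsilon^{r+1}g^{(r)}(0)\,\frac{\partial Q}{\partial z_r}\big(h(s),\dots,h^{(n)}(s)\big)+O(\varepsilon^{r+2}).
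$$
So $h$ also satisfies the equation given by $\partial Q/\partial z_r$. This is a nonzero polynomial of smaller degree, a contradiction.

\emph{The functions $F$, $\mu$, $V_\infty$ are hypertranscendental.} They are analytic by (A) and (B), and positive, since $S_x$ has support $[0;\infty[$. For $G$ any of them put
$$
\eta(x)=G'(x)/G(x)+\log_Nx,\qquad \vartheta=x\,d/dx .
$$
By (\ref{asym}), with all derivatives near $\xi_0$,
\begin{equation}\label{eta}
\eta(N^m\xi)=\log_N\xi+\varphi'(\xi)+\frac{\beta_m'(\xi)}{N^m\beta_m(\xi)}\ \to\ \eta_\infty(\xi)=\log_N\xi-\Psi(\sigma(\xi)).
\end{equation}
Suppose $c(G)<\infty$. By (C1) the functions $\eta,\vartheta\eta,\vartheta^2\eta,\dots$ lie in a field of finite transcendence degree. Hence they satisfy a nontrivial polynomial relation with constant coefficients. The operator $\vartheta$ commutes with scaling of the argument. So each $\eta(N^m\xi)$ satisfies the same relation, and by (\ref{eta}) so does $\eta_\infty$. Thus $c(\eta_\infty)<\infty$.

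From $\xi h(\sigma)=1$ we get $\xi\eta_\infty'=1/\ln N-\sigma'$. By (C1), $\sigma$ has finite complexity, and so has its inverse function $\xi=1/h(s)$. Then $c(h)<\infty$, which is false.

\emph{The density.} Fix $n$. Since $c(V_\infty)=\infty$, also $c((N-1)V_\infty'')=\infty$. By (C2) and (B), the Wronskian $\mathcal W_n[p(\cdot,x)](u)$ is nonzero for some $u$ and all large $x$. By (A) it is analytic on the connected domain $0<u<x$.

Let $\mathcal E_n$ be the set of $x$ for which this Wronskian vanishes for all $u$. If $\mathcal E_n$ had an accumulation point $x_*>0$, the Wronskian would vanish identically in $x$ for every $u<x_*$, and hence everywhere. So $\mathcal E_n$ is at most countable, and so is $\mathcal E=\bigcup_n\mathcal E_n$. For $x\notin\mathcal E$ we have $c(p(\cdot,x))=\infty$ by (C2).

\emph{The output intensity.} Eq.~(\ref{R4}) expresses $F(\lambda\Delta)$ through $\lambda_o$ and elementary functions, so $\lambda_o$ cannot have finite complexity. We have proved the main result.

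\begin{theorem}\label{T2}
Let $N\ge2$, $K=\infty$ and $\Delta<\tau\le\infty$.
\begin{enumerate}
\item[(i)] The mass $\mu(x)$ of the $\delta$-peak and the probability $F(x)$ are hypertranscendental functions of $x=\lambda\Delta$.
\item[(ii)] There is an at most countable set $\mathcal E$, depending only on $N$, such that for $\lambda\Delta\notin\mathcal E$ the density $P^\Delta(t)$ is a hypertranscendental function of $t$ on every subinterval of $]0;\Delta[$.
\item[(iii)] If $N=2$ and $\tau<\infty$, the output intensity is a hypertranscendental function of $\lambda$ for every fixed $\Delta$ and $\tau$.
\end{enumerate}
\end{theorem}

\subsection{Lower bound for finite capacity}

Suppose that $f_K\to f$ with all derivatives and $c(f)=\infty$. For each $n$, $\mathcal W_n[f]$ is nonzero at some point. Then $\mathcal W_n[f_K]$ is nonzero there for all large $K$, and $c(f_K)>n$ by (C2). The required convergence is given by (A) for $\mu_K$, $F_K$, $p_K$, and by (A) and (\ref{WK}) for the output intensity. Theorem \ref{T2} thus implies the following.

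\begin{theorem}\label{T3}
Let $N\ge2$ and $\Delta<\tau\le\infty$. As $K\to\infty$,
$$
c(\mu_K)\to\infty,\qquad c(F_K)\to\infty,\qquad c(p_K(\cdot,x))\to\infty\quad\text{for }x\notin\mathcal E .
$$
If $N=2$ and $\tau<\infty$, the complexity of $\lambda_{o,K}$ as a function of $\lambda$ tends to infinity as well.
\end{theorem}

The coefficients of the equations excluded here may depend on $K$ in any way. For comparison, feed the same line directly with the Poisson stream. It then rejects the fraction $f(x)=(x^K/K!)/\sum_{j\le K}x^j/j!$ of impulses, by Erlang's loss formula. This function satisfies $xf'=(K-x+xf)f$, so $c(f)\le3$ for all $K$. Theorem \ref{T3} shows that the line closed through the neuron has no such description, uniform in $K$.

\section{Checks of the formulas}

The proofs use no simulation, but the formulas can be checked by hand for $N=2$ and small $x$. The event $S_x>1$ occurs if $\Pi_x^{(1)}\ge2$, or if $\Pi_x^{(1)}=1$ and $\Pi_x^{(2)}\ge2$. All other ways need at least four impulses. So (\ref{R2}) gives
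\begin{equation}\label{small}
1/F(x)=1+x^2/2+x^3/6+O(x^4).
\end{equation}

On the other hand, $1/F$ is the mean number of ISIs between two visits to the standard state, and this can be counted directly. With at most one external impulse in the first window there is one ISI. With two, the second arriving at $t_2$, there are two ISIs, or three if a further impulse falls in $]\Delta;\Delta+t_2[$. The conditional probability of the latter is $2x/3+O(x^2)$. With three impulses in the first window and no further ones there are three ISIs. The mean is
$$
1+e^{-x}\frac{x^2}2\Big(1+\frac{2x}3\Big)+2\cdot\frac{x^3}6+O(x^4),
$$
in agreement with (\ref{small}).

To first order in $x$ the capacity should not matter. Indeed, both (\ref{old}) and $\mu=(1-e^{-x})F$ are $x+O(x^2)$. Also, (\ref{R4}) and Eq.~(24) of \cite{Vid} both give $\lambda\E T=(1-xe^{-\lambda\tau})/(1-e^{-\lambda\tau})+O(x^2)$ at fixed $\lambda\tau$.

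\section{Conclusions and discussion}

For $\Delta<\tau$, the exact solution of \cite{Vid} extends to a line which feeds back every spike, but its closed formulas do not. For threshold 2 the limiting relation $\lambda_o-\lambda/2\to1/(2\Delta)$ of \cite{Vid} is replaced, by (\ref{R4}), with $\lambda_o-\lambda\to0$ as $\lambda\to\infty$. The loss of closed form can be traced to (\ref{floor}). An external impulse acts on the output again after each delay, with a weight $N$ times smaller, and this infinite sequence of scales produces the series (\ref{h}).

For ISIs below $\tau$ we used only one property of the BN: during a time $\tau$ after a spike, it fires exactly at the $N$-th input impulse. The LIF neuron with reset has this property on an initial time segment \cite{SV,VS}. Eqs.~(\ref{R1}) and (\ref{R2}), and the statements of Theorems \ref{T2} and \ref{T3} about $p$, $\mu$ and $F$, therefore hold for it whenever $\Delta$ is shorter than that segment.

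Some questions remain open. We have not treated $\Delta\ge\tau$, nor ISIs longer than $\tau$ for $N\ge3$. We do not know whether the set $\mathcal E$ is empty. Theorem \ref{T3} gives no rate of growth, and it does not decide whether closed forms are already lost at some finite capacity.

\end{document}
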